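\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\bS}{\mathbf{S}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\hmu}{\hat{\boldsymbol{\mu}}_N}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\Hr}{\mathsf{H}}
\newcommand{\Tr}{\mathsf{T}}
\newcommand{\eps}{\epsilon}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Ergodicity of Graph Shift Averages:\\ A Short Proof of the Weak Law of Large Numbers}
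\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The graph weak law of large numbers (WLLN) of Gama and Ribeiro concerns the recovery of the mean of a stationary graph signal from one realization. On a graph with $N$ nodes, it bounds the probability of an error larger than $\eps$ at the best node by a term of order $1/(N\eps^2)$ plus a remainder $o(N^{-\delta})$. We prove this law in a few lines, using Chebyshev's inequality and one comparison with a geometric series. The comparison treats all graph frequencies at once and replaces the case analysis of the original proof. It needs a weaker separation of the eigenvalues, and it gives an exponentially small remainder when the largest eigenvalue stays above and away from one. The original statement omits some uniformity conditions that its proof uses, and we show that it is false without them. A converse shows that the short proof covers every sequence of graphs and every exponent $\delta$ for which the law holds for all signals with bounded power spectral density.
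\end{abstract}

\begin{IEEEkeywords}
Graph signal processing, stationarity, ergodicity, law of large numbers, spectral gap
\end{IEEEkeywords}

\section{Introduction}\label{sec_intro}

The mean of a random signal must often be estimated from a single observation. For a wide sense stationary (WSS) signal in time one averages the samples, and the weak law of large numbers (WLLN) controls the error. Graph signal processing replaces the time shift by a matrix attached to a graph \cite{sandryhaila13}, and stationarity can be defined relative to this matrix \cite{girault15,perraudin17,marques17}. Gama and Ribeiro \cite{gama17,gama19} introduced the corresponding realization mean, the \emph{graph shift average}, and gave a WLLN for it \cite[Thm.~1]{gama19}.

This paper gives a simpler proof of that theorem. The only earlier proof we know is the original one, which passes through two propositions on moments, a lemma on the error at a node, and a lemma on the decay of the power spectral density (PSD) of the average. The difficulty sits in the last of these \cite[Lemma~2]{gama19}. There, geometric sums are put in closed form and estimated in separate cases according to the position of an eigenvalue relative to the unit circle. The estimates degenerate near the circle, although the theorem needs them for all eigenvalues simultaneously. Our observation is that, once the leading eigenvalue is separated from the others, half of the separation suffices to make the sum converge and the other half to make it small. The unit circle then plays no role.

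The ingredients are classical. Expanding the error of an average over uncorrelated frequencies is the method of von Neumann \cite{vonneumann32}, and it is also the first step in \cite{gama19}. When the leading eigenvalue is one, we use the standard spectral gap estimate for ergodic averages; see \cite[Lemma~1 and Thm.~2]{aloisio22}, and \cite{kachurovskii96} for the dependence of rates on the spectrum near one. Our comparison with a geometric series is the device of Abel's lemma on the radius of convergence. All of these steps are written out, and the proof quotes no result of \cite{gama19}.

One qualification is needed. Read literally, \cite[Thm.~1]{gama19} is false, because three quantities that its proof treats as controlled are left unrestricted in its statement. We prove the theorem with these conditions made explicit, in a form no more restrictive than the one used in \cite{gama19}, and we show that none of them can simply be dropped.

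We first recall graph shift averages and WSS graph signals (Sec.~\ref{sec_prelim}). We then state and prove the WLLN (Sec.~\ref{sec_ergodicity}, Thm.~\ref{thm_wlln}). The remaining results concern sharpness and are not used in that proof (Sec.~\ref{sec_sharp}). They identify the graphs on which the law holds (Thm.~\ref{thm_converse}) and give counterexamples to the unrestricted statement (Prop.~\ref{prop_counter}). Conclusions follow (Sec.~\ref{sec_conclusions}).

\section{Graph Shift Averages}\label{sec_prelim}

We work in the setting of \cite{gama19}. A graph on $N\geq2$ nodes is represented by a normal shift operator $\bS\in\mathbb{R}^{N\times N}$ with nonnegative entries. Write $\bS=\bV\diag(\lambda_1,\ldots,\lambda_N)\bV^{\Hr}$, where $\bV=[v_{k,n}]$ is unitary with columns $\bv_1,\ldots,\bv_N$. The Perron eigenvalue $\lambda_1$ is positive, $\bv_1$ is real, and for $n\geq2$ we have $|\lambda_n|\leq\lambda_1$ and $\lambda_n\neq\lambda_1$. Put
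\begin{equation}\label{eqn_notation}
 g(z):=\sum_{\ell=0}^{N-1}z^\ell,\quad
 \alpha:=g(\lambda_1),\quad
 \rho:=\max_{n\geq2}\frac{|\lambda_n|}{\lambda_1}.
\end{equation}

\begin{definition}[Graph shift average \cite{gama19}]\label{def_average}
The graph shift average of $\bx\in\mathbb{R}^N$ is $\hmu:=\alpha^{-1}g(\bS)\bx$.
\end{definition}

Thus $\hmu$ is the output of a filter with gain $g(\lambda_n)/\alpha$ at frequency $n$. We measure what the frequencies $n\geq2$ contribute at node $k$ by the \emph{leakage}
\begin{equation}\label{eqn_leakage}
 \beta_k:=\sum_{n=2}^N\frac{|g(\lambda_n)|^2}{\alpha^2}|v_{k,n}|^2,
 \qquad \beta:=\max_k\beta_k .
\end{equation}

\subsection{Stationary Graph Signals}

\begin{definition}[WSS graph signal \cite{marques17,gama19}]\label{def_wss}
A random vector $\bx\in\mathbb{R}^N$ is WSS on $\bS$ with PSD $\bp=[p_1,\ldots,p_N]^{\Tr}$ if its mean $\bmu$ is a multiple of $\bv_1$ and its covariance matrix is $\bV\diag(\bp)\bV^{\Hr}$.
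\end{definition}

The second condition says that the entries of $\bxi:=\bV^{\Hr}(\bx-\bmu)$ are uncorrelated, with $\mathbb{E}|\xi_n|^2=p_n$. For $\eps>0$ we write
\begin{equation}
 P_k:=\mathbb{P}\big(|[\hmu-\bmu]_k|>\eps\big),\qquad
 p_{\max}:=\max_{n\geq2}p_n .
\end{equation}
Asymptotic notation refers to a sequence of graphs and signals with $N\to\infty$, while $\eps$ and $\delta>0$ stay fixed.

\section{Graph Ergodicity}\label{sec_ergodicity}

The conclusion of \cite[Thm.~1]{gama19} is the pair of bounds
\begin{align}
 \min_k P_k&\leq\frac{p_1}{N\eps^2}+o(N^{-\delta}),\label{eqn_min}\\
 \max_k P_k&\leq\frac{p_1}{\eps^2}+o(N^{-\delta}).\label{eqn_max}
\end{align}
They are asserted for signals with finite PSD in two regimes. In the first, $\lambda_1>1$ and $\rho=o(N^{-\delta/(2(N-1))})$. Since $N^{-\delta/(2(N-1))}\to1$, this hypothesis on $\rho$ says exactly that $\rho\to0$, whatever the value of $\delta$. In the second regime, $\lambda_1=1$.

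\subsection{Weak Law of Large Numbers}

Items (i) and (ii) below correspond to these two regimes.

\begin{theorem}[Weak law of large numbers]\label{thm_wlln}
Let $\bx$ be WSS on $\bS$. For every $N$ and every node $k$,
\begin{equation}\label{eqn_node}
 P_k\leq\frac{p_1|v_{k,1}|^2+p_{\max}\beta}{\eps^2}.
\end{equation}
If $p_{\max}=\cO(1)$, then \eqref{eqn_min} and \eqref{eqn_max} hold whenever $\beta=o(N^{-\delta})$. This is the case under either of the following conditions.
\begin{enumerate}
\item[(i)] $\lambda_1\geq1$, $\limsup\rho<1$, and $\alpha^{-2}=o(N^{-\delta})$. The last requirement is automatic for every $\delta<2$, and for every $\delta>0$ if $\liminf\lambda_1>1$.
\item[(ii)] $\lambda_1=1$ and
\[
 \kappa:=\max_{n\geq2}\frac{|1-\lambda_n^N|}{|1-\lambda_n|}=o(N^{1-\delta/2}).
\]
The last requirement is automatic for every $\delta<2$ if the gap $\min_{n\geq2}|1-\lambda_n|$ stays away from zero.
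\end{enumerate}
\end{theorem}

\begin{proof}
Since $g(\bS)\bmu=\alpha\bmu$, the error is $\hmu-\bmu=\alpha^{-1}g(\bS)\bV\bxi$. Its $k$th entry is $\alpha^{-1}\sum_n g(\lambda_n)v_{k,n}\xi_n$, a sum of centered uncorrelated terms. By Chebyshev's inequality,
\[
 \eps^2P_k\leq\sum_{n=1}^Np_n\frac{|g(\lambda_n)|^2}{\alpha^2}|v_{k,n}|^2
 \leq p_1|v_{k,1}|^2+p_{\max}\beta ,
\]
which is \eqref{eqn_node}. The unit vector $\bv_1$ has $|v_{k,1}|^2\leq1/N$ for some $k$ and $|v_{k,1}|^2\leq1$ for all $k$. This gives \eqref{eqn_min} and \eqref{eqn_max} with remainder $p_{\max}\beta/\eps^2$. The rows of $\bV$ are unit vectors too, so $\sqrt\beta\leq\max_{n\geq2}|g(\lambda_n)|/\alpha$.

For (i), fix $\theta\in(0,1)$ such that $\rho\leq\theta^2$ for all large $N$. A geometric progression is largest at one of its ends, so for $n\geq2$,
\begin{equation}\label{eqn_key}
 |g(\lambda_n)|\leq\sum_{\ell=0}^{N-1}\theta^\ell(\theta\lambda_1)^\ell
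 \leq\frac{1+(\theta\lambda_1)^{N-1}}{1-\theta}.
\end{equation}
Dividing by $\alpha\geq\max\{N,\lambda_1^{N-1}\}$ yields
\begin{equation}\label{eqn_rate}
 \sqrt\beta\leq\frac{\alpha^{-1}+\theta^{N-1}}{1-\theta},
\end{equation}
which is $o(N^{-\delta/2})$. The same lower bound on $\alpha$ gives the two automatic cases.

For (ii), $\alpha=N$ and $(1-z)g(z)=1-z^N$, so $\sqrt\beta\leq\kappa/N=o(N^{-\delta/2})$. The automatic case follows from $|1-\lambda_n^N|\leq2$.
\end{proof}

Under the original hypothesis $\rho\to0$ one may take $\theta=1/2$. The proof also allows $\rho$ to tend to any constant below one. When $\liminf\lambda_1>1$, the bound \eqref{eqn_rate} makes the remainder exponentially small. Unbounded PSDs are covered by \eqref{eqn_node} as long as $p_{\max}\beta=o(N^{-\delta})$. Two standard families illustrate the result.

\smallskip\noindent\textbf{Directed cycle.}
The eigenvalues are the $N$th roots of unity, so $\kappa=\beta=0$. Also $\bv_1=\bone/\sqrt N$, and every entry of $\hmu$ is the arithmetic mean of the entries of $\bx$. Hence \eqref{eqn_node} is the classical bound $P_k\leq p_1/(N\eps^2)$.

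\smallskip\noindent\textbf{Erd\H{o}s-R\'enyi graphs.}
Fix an edge probability $q\in(0,1)$. With probability tending to one, the adjacency matrix has $\lambda_1\geq Nq/2$ and $|\lambda_n|\leq2\sqrt N$ for all $n\geq2$ \cite{furedi81}. For such a graph and large $N$ we have $\lambda_1\geq2$ and $\rho\leq1/4$. Then \eqref{eqn_rate} with $\theta=1/2$ gives $\beta\leq4^{3-N}$.

\begin{remark}[The uniformity conditions]\label{rmk_conditions}
The requirements on $p_{\max}$, $\alpha$ and $\kappa$ are absent from the statement of \cite[Thm.~1]{gama19}, but each is implied by something taken for granted in the proof of \cite[Lemma~2]{gama19}. That proof treats the $p_n$ as bounded. For $\lambda_1>1$ it uses $\lambda_1^{-2(N-1)}=o(N^{-\delta})$, which implies $\alpha^{-2}=o(N^{-\delta})$. For $\lambda_1=1$ it treats the quotient defining $\kappa$ as bounded and concludes with $\delta=1$. When $\kappa$ is bounded, (ii) gives every $\delta<2$.
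\end{remark}

\begin{remark}[Ratios close to one]
The argument in \cite{gama19} invokes its hypothesis on $\rho$ in the weaker form $\rho^{2(N-1)}=o(N^{-\delta})$, which permits $\rho\to1$. If $\liminf\lambda_1>1$, this variant follows by reading the sum in \eqref{eqn_key} backwards. Fix $\theta\in(0,1)$ with $1/\lambda_1\leq\theta^2$ for large $N$. With $j=N-1-\ell$ we get, for $n\geq2$,
\[
 \frac{|g(\lambda_n)|}{\alpha}\leq\sum_{j=0}^{N-1}\theta^j\big(\theta^j\rho^{N-1-j}\big)
 \leq\frac{\rho^{N-1}+\theta^{N-1}}{1-\theta},
\]
and again $\beta=o(N^{-\delta})$.
\end{remark}

\section{Sharpness of the Conditions}\label{sec_sharp}

We now check that the short proof loses nothing. Let $c_\eps:=\mathbb{P}(|Z|>\eps)>0$, where $Z$ is a standard Gaussian variable. The first step is that the remainder in \eqref{eqn_node} is attained up to a constant on every graph.

\begin{lemma}[Attainment of the remainder]\label{l_attain}
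For every $\bS$ there is a WSS signal with $\bp=[0,1,\ldots,1]^{\Tr}$ such that $P_k\geq c_\eps\beta$ at each node with $\beta_k=\beta$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app_converse}.
\end{proof}

Say that a sequence of graphs \emph{obeys the WLLN with exponent $\delta$} if \eqref{eqn_min} and \eqref{eqn_max} hold for every sequence of WSS signals on it with uniformly bounded PSD.

\begin{theorem}[Converse]\label{thm_converse}
A sequence of graphs obeys the WLLN with exponent $\delta$ if and only if $\beta=o(N^{-\delta})$. When $\lambda_1>1$ and $\rho\to0$, this is equivalent to $\alpha^{-2}=o(N^{-\delta})$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app_converse}.
\end{proof}

Thus Thm.~\ref{thm_wlln} applies to every sequence of graphs that obeys the law. In the first regime of \cite{gama19}, condition (i) is exact. In the second, the exact condition is the one on $\beta$, and (ii) is a sufficient condition that involves only eigenvalues. The next proposition shows that the law can indeed fail in both regimes.

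\begin{proposition}[Counterexamples]\label{prop_counter}
Let $\bJ:=\bone\bone^{\Tr}/N$. Each shift below satisfies the printed hypotheses of \cite[Thm.~1]{gama19}, and carries a WSS signal for which both \eqref{eqn_min} and \eqref{eqn_max} fail.
\begin{enumerate}
\item[(a)] $\bS=(1-N^{-2})\bI+N^{-2}\bJ$, which has $\lambda_1=1$. The PSD is bounded and the failure occurs for every $\delta>0$.
\item[(b)] $\bS=(1+N^{-2})\bJ$, which has $\lambda_1>1$ and $\rho=0$. The PSD is bounded and the failure occurs for every $\delta\geq2$.
\item[(c)] $\bS=N\bJ$, which has $\lambda_1=N$ and $\rho=0$. The PSD is finite for each $N$ but unbounded, and the failure occurs for every $\delta>0$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app_counter}.
\end{proof}

In (a) the diffusion is so slow that $N$ shifts barely change the signal. The normalization $\lambda_1=1$ alone therefore cannot guarantee ergodicity. Appendix~\ref{app_counter} also gives a version of this example without self-loops.

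\section{Conclusions}\label{sec_conclusions}

We derived the graph WLLN from Chebyshev's inequality and a one-line bound on the gain of the graph shift average in each regime. In the first regime, the bound \eqref{eqn_key} removes the case analysis on the eigenvalues, relaxes $\rho\to0$ to $\limsup\rho<1$, and gives an explicit remainder for finite $N$. We also made explicit the uniformity conditions on which the law depends, and showed that for signals with bounded PSD it extends to no further sequence of graphs.

\appendices

\section{The converse: Proof of Lemma~\ref{l_attain} and Theorem~\ref{thm_converse}}\label{app_converse}

In both appendices, $\bw$ is a standard Gaussian vector in $\mathbb{R}^N$ and $\bPi:=\bI-\bv_1\bv_1^{\Tr}=\bV\diag(0,1,\ldots,1)\bV^{\Hr}$. By \eqref{eqn_leakage}, the $k$th entry of $\alpha^{-1}g(\bS)\bPi\bw$ is a real centered Gaussian variable with variance $\beta_k$.

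\begin{proof}[Proof of Lemma~\ref{l_attain}]
If $\beta=0$, take $\bx=\bPi\bw$. Otherwise $0<\beta\leq1$, because $|g(\lambda_n)|\leq\alpha$. As in the usual extremal example for Chebyshev's inequality, we put all the variance on a rare event. Let $b\in\{0,1\}$ be independent of $\bw$ with $\mathbb{P}(b=1)=\beta$, and set $\bx=\beta^{-1/2}b\,\bPi\bw$. This signal has mean zero and covariance $\bPi$, so it is WSS with the required PSD. Given $b=1$, the entry $[\hmu]_k$ is centered Gaussian with variance $\beta_k/\beta$. Hence $P_k=c_\eps\beta$ when $\beta_k=\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_converse}]
If $\beta=o(N^{-\delta})$, the law holds by Thm.~\ref{thm_wlln}. Conversely, applying \eqref{eqn_max} to the signals of Lemma~\ref{l_attain}, which have $p_1=0$, gives $\beta=o(N^{-\delta})$.

Now let $\lambda_1>1$ and $\rho\to0$. If $\alpha^{-2}=o(N^{-\delta})$, then $\beta=o(N^{-\delta})$ by \eqref{eqn_rate}. If not, there are a constant $C$ and a subsequence on which $\alpha^2\leq CN^\delta$. Since $\lambda_1^{N-1}\leq\alpha$, we have $\lambda_1\to1$ on this subsequence. Eventually $|\lambda_n|\leq\rho\lambda_1\leq1/3$ for all $n\geq2$, and so $|g(\lambda_n)|\geq1-\sum_{\ell\geq1}3^{-\ell}=1/2$. The columns of $\bV$ are unit vectors, whence
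\[
 \beta\geq\frac1N\sum_{k=1}^N\beta_k
 =\sum_{n=2}^N\frac{|g(\lambda_n)|^2}{N\alpha^2}
 \geq\frac{1}{8\alpha^2}\geq\frac{N^{-\delta}}{8C}.
\]
Therefore $\beta$ is not $o(N^{-\delta})$.
\end{proof}

\section{Counterexamples: Proof of Proposition~\ref{prop_counter}}\label{app_counter}

\begin{proof}[Proof of Proposition~\ref{prop_counter}]
All three shifts are symmetric with positive entries, and have $\bv_1=\bone/\sqrt N$ and $\lambda_2=\cdots=\lambda_N$. Hence at every node
\[
 \beta_k=\beta=(1-1/N)\,g(\lambda_2)^2/\alpha^2 .
\]
Each signal below has mean zero and $p_1=0$, so it suffices to show that $\min_kP_k$ is not $o(N^{-\delta})$.

(a) Here $\alpha=N$ and $\lambda_2=1-N^{-2}$, so
\[
 1\geq g(\lambda_2)/\alpha\geq(1-N^{-2})^N\geq1-1/N .
\]
Thus $\beta\to1$, and the signal $\bx=\bPi\bw$ has $\min_kP_k\to c_\eps>0$.

(b) Here $g(\lambda_2)=g(0)=1$ and $\alpha\leq Ne^{1/N}\leq2N$. The signal of Lemma~\ref{l_attain} has $\min_kP_k\geq c_\eps/(8N^2)$.

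(c) Take $\bx=\alpha\bPi\bw$, so that $p_n=\alpha^2<\infty$ for $n\geq2$. Since $g(\bS)\bPi=\bPi$, we have $\hmu=\bPi\bw$ and $\min_kP_k\to c_\eps$.
\end{proof}

To remove the self-loops from (a), let $N\geq4$ be even, let $\bM$ be the adjacency matrix of a perfect matching, and take
\[
 \bS=(1-N^{-2})\bM+N^{-2}\,\frac{N\bJ-\bI}{N-1}.
\]
This is the normalized adjacency matrix of a connected weighted graph without self-loops, and $\lambda_1=1$. On the range of the projector $(\bI+\bM)/2-\bJ$, whose diagonal entries equal $1/2-1/N$, it has eigenvalue $1-1/(N(N-1))$. The gain at this eigenvalue is at least $1-1/N$. So $\beta_k\geq(1-1/N)^2(1/2-1/N)$ for all $k$, and for $\bx=\bPi\bw$ the probability $\min_kP_k$ stays away from zero.

\end{document}
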